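\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{oracle}{Oracle}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\used}{\mathsf{use}}
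\allowdisplaybreaks

\title{The Minimax Sample Complexity of Discounted Zero-Sum\\ Markov Games and the Optimality of Target Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target Q-learning draws fresh samples for every frozen target. In a tabular MDP with effective horizon $H=1/(1-\gamma)$, this leads to a sample complexity of order $H^4$, while the optimal order is $H^3$. We prove that once there is an opponent, no algorithm can avoid the fourth power in general. For discounted zero-sum Markov games with $S$ states, $A$ and $B$ actions, and a generative oracle, we show that the minimax sample complexity of finding an $\eps$-Nash equilibrium is
\[
\widetilde{\Theta}\Big(\frac{SH^3}{\eps^2}\,\min\big\{AB,\ (A+B)H\big\}\Big),
\]
provided that $A,B\ge4$, $S\gtrsim\min\{A,B,H\}^3$, $H\gtrsim\log S$ and $\eps\lesssim H$. Our lower bound exceeds the known bound $\widetilde\Omega(S(A+B)H^3\eps^{-2})$ by a factor of $\min\{A,B,H\}$, and it applies to all adaptive algorithms. In particular, the product $AB$ is unavoidable when the horizon is long. When both players have at least $H$ actions, the optimal rate is attained with stationary policies by a target Q-learning algorithm without variance reduction.
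\end{abstract}

\section{Introduction}

A target network holds the bootstrap signal fixed while the main Q-function is trained. It is a standard part of deep Q-learning \citep{mnih2015} and of its two-player version \citep{fan2020}, which builds on minimax Q-learning \citep{littman1994}. A line of work asks how many samples the frozen target costs \citep{lee2020,li2022note,weissmann2026}. For a tabular Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, \citet{li2022note} obtained the bound $\tO(SAH^4\eps^{-2})$: there are $\tO(H)$ targets, and each one consumes $\tO(H^3\eps^{-2})$ new samples per state-action pair. This matches vanilla Q-learning \citep{li2024q}, but it is a factor of $H$ above the lower bound of \citet{azar2013}. In MDPs that factor can be saved by carrying information from one target to the next \citep{sidford2018,wainwright2019,jin2024}, and this is now possible at every accuracy without storing a model \citep{modelfree2026}.

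We ask whether the same saving is possible in zero-sum Markov games, where a second player has $B$ actions. Two upper bounds are known there. One can sample every joint action once and for all, which takes $\tO(SABH^3\eps^{-2})$ queries \citep{zhang2020,yan2024}. Alternatively, one can sample adaptively and start afresh at every step of dynamic programming, which takes $\tO(S(A+B)H^4\eps^{-2})$ queries \citep{li2022games}. The second rate is optimal for finite-horizon games with a different transition kernel at each step. A discounted game has only one kernel, and the best lower bound that we know of is $\widetilde\Omega(S(A+B)H^3\eps^{-2})$ \citep{zhang2020}. This order is correct for MDPs and for turn-based games \citep{sidford2020}, so it is natural to expect an algorithm that combines the factor $A+B$ with the factor $H^3$. We show that there is none. Table~\ref{tab:summary} lists the results.

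First, we extend the sequential target Q-learning of \citet{li2022note} to games. The resulting algorithm, \textbf{GameTQ-learning}, keeps one Q-value for each action of each player. It finds a stationary $\eps$-Nash equilibrium with $\tO(S(A+B)H^4\eps^{-2})$ queries for all $\gamma\in(0,1)$ and $\eps\in(0,H]$. For non-stationary policies, this order already follows from \citet{li2022games} by truncating the horizon.

Second, and this is our main result, we prove that every algorithm needs
\[
\widetilde\Omega\Big(\frac{S(A+B)H^3}{\eps^2}\,\min\{A,B,H,S^{1/3}\}\Big)
\]
queries. The bound holds even if the rewards are known and the task is only to estimate the value of one state. The usual hard instances hide a good action at each state, and they do not go beyond $S(A+B)H^3\eps^{-2}$. We instead store up to $\widetilde\Theta(H)$ independent search problems in the same states and arrange for the Bellman equation to solve all of them. The search problems are modelled on those that separate unambiguous certificates from decision trees \citep{goos2015,aaronson2016,goos2018}.

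Finally, we combine the bounds. If $S\ge\min\{A,B,H\}^3$, the better of the two known rates is minimax optimal up to logarithms. For $H\le\min\{A,B\}$, target Q-learning is optimal, and neither variance reduction nor a stored model can improve its order. For $H\ge\min\{A,B\}$, adaptive sampling cannot improve the order of uniform sampling over joint actions.

\begin{table}[t]
\caption{Queries to a generative oracle for solving a discounted zero-sum Markov game, up to logarithmic factors. The last row is for $S\ge\min\{A,B,H\}^3$, under the conditions of Theorem~\ref{thm:lower}.}
\label{tab:summary}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Algorithm/Lower Bound & Sample Complexity & Policies\\
\hline
Model-based \citep{zhang2020,yan2024} & $SABH^3/\eps^2$ & stationary\\
Q-FTRL with truncation \citep{li2022games} & $S(A+B)H^4/\eps^2$ & non-stationary\\
GameTQ-learning (Theorem~\ref{thm:upper}) & $S(A+B)H^4/\eps^2$ & stationary\\
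\hline
Lower bound \citep{zhang2020} & $S(A+B)H^3/\eps^2$ & \\
Lower bound (Theorem~\ref{thm:lower}) & $S\min\{AB,(A+B)H\}H^3/\eps^2$ & arbitrary
\end{tabular}
\end{table}

\section{Preliminary}

A discounted zero-sum Markov game is a tuple $\langle\gS,\gA,\gB,P,r,\gamma\rangle$, where $\gS,\gA,\gB$ have sizes $S,A,B$ and $\gamma\in(0,1)$. At state $s$, the max-player picks $a\in\gA$ and the min-player simultaneously picks $b\in\gB$. The max-player receives $r(s,a,b)\in[0,1]$, and the next state is drawn from $P(\cdot|s,a,b)$. An MDP is the case $B=1$. We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. A tilde on $\gO,\Omega,\Theta$ hides powers of logarithms in $S,A,B,H,1/\eps$ and the inverse failure probability.

For policies $\mu$ and $\nu$ of the two players, which may depend on the history, $V^{\mu,\nu}(s)$ is the expected discounted reward from $s$. Let $V^{\mu,\star}=\inf_\nu V^{\mu,\nu}$ and $V^{\star,\nu}=\sup_\mu V^{\mu,\nu}$. For $V\in\mathbb{R}^{\gS}$, define
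\[
Q_V(s,a,b)=r(s,a,b)+\gamma\,\E_{s'\sim P(\cdot|s,a,b)}[V(s')],
\]
and extend $Q_V$ to distributions over actions by linearity. By \citet{shapley1953}, the value $V^\star=\sup_\mu V^{\mu,\star}=\inf_\nu V^{\star,\nu}$ is the \emph{unique} solution of the Bellman equation
\begin{equation}\label{eq:bellman}
V(s)=\max_{\mu\in\Delta(\gA)}\ \min_{\nu\in\Delta(\gB)}Q_V(s,\mu,\nu),\qquad\forall s\in\gS .
\end{equation}
Saddle points in \eqref{eq:bellman} form optimal stationary policies $\mu^\star,\nu^\star$. Moreover, if a stationary policy $\mu$ satisfies $V(s)\le\min_bQ_V(s,\mu(s),b)$ for all $s$, then iterating this inequality gives $V\le V^{\mu,\star}$.

A pair $(\mu,\nu)$ is an \emph{$\eps$-Nash equilibrium at $s$} if $V^{\star,\nu}(s)-V^{\mu,\star}(s)\le\eps$. The learner knows $r$ and $\gamma$, but not $P$.

\section{Algorithms and Main Results}

The learner accesses $P$ through the following oracle. Each query may depend on all earlier answers.

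\begin{oracle}[Generative Oracle]
On input $(s,a,b)$, the oracle outputs a fresh sample from $P(\cdot|s,a,b)$.
\end{oracle}

\subsection{Target Q-learning for Games}

With the target $V_k$ frozen, each state becomes a fixed matrix game with noisy payoffs. Algorithm~\ref{algo:game} solves it by self-play. As in \citet{li2022games}, each player tries all of its own actions against the current mixed strategy of the other, so an inner step costs $A+B$ queries. The Q-values are running averages of the temporal differences $y=r(s,a,b)+\gamma V_k(s')-V_k(s)$, passed through the maps
\[
\psi^+(y)=\frac1\eta\log\frac{1+2\eta y}{1+\eta y},\qquad\psi^-(y)=\frac1\eta\log(1+\eta y).
\]
Both maps equal $y-\Theta(\eta y^2)$ for small $\eta y$. They act as a variance penalty, as in the Prod algorithm of \citet{cesabianchi2007}. The target only increases, following \citet{sidford2018}, and its increments are truncated, following \citet{jin2024}.

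\begin{algorithm}[t]
\caption{Target Q-learning for Games (GameTQ-learning)}
\label{algo:game}
\begin{algorithmic}[1]
\Require number of targets $K$, number of inner steps $T$, and parameters $\eta,\beta>0$.
\State set $V_0=\mathbf 0$ and let $\widehat\mu_0$ be any stationary policy.
\For{$k=0,\dots,K-1$ and each $s\in\gS$}
\State set $Q_0^+=\mathbf 0\in\mathbb{R}^{\gA}$ and $Q_0^-=\mathbf 0\in\mathbb{R}^{\gB}$.
\For{$t=0,\dots,T-1$}
\State set $\mu_t(a)\propto\exp(\eta tQ_t^+(a))$ and $\nu_t(b)\propto\exp(-\eta tQ_t^-(b))$.
\For{each $a\in\gA$}
\State draw $b\sim\nu_t$, query $s'\sim P(\cdot|s,a,b)$, and set $y_t^+(a)=r(s,a,b)+\gamma V_k(s')-V_k(s)$.
\State $Q_{t+1}^+(a)=Q_t^+(a)+\frac1{t+1}\big(\psi^+(y_t^+(a))-Q_t^+(a)\big)$.
\EndFor
\For{each $b\in\gB$}
\State draw $a\sim\mu_t$, query $s'\sim P(\cdot|s,a,b)$, and set $y_t^-(b)=r(s,a,b)+\gamma V_k(s')-V_k(s)$.
\State $Q_{t+1}^-(b)=Q_t^-(b)+\frac1{t+1}\big(\psi^-(y_t^-(b))-Q_t^-(b)\big)$.
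\EndFor
\EndFor
\State set $g=\min_bQ_T^-(b)-\beta$ and $\bar\mu=\frac1T\sum_{t<T}\mu_t$.
\State \textbf{if} $g>0$, set $V_{k+1}(s)=\min\{V_k(s)+g,\,V_k(s)+1,\,H\}$ and $\widehat\mu_{k+1}(s)=\bar\mu$;
\State \textbf{otherwise}, set $V_{k+1}(s)=V_k(s)$ and $\widehat\mu_{k+1}(s)=\widehat\mu_k(s)$.
\EndFor
\Ensure $V_K$ and $\widehat\mu_K$.
\end{algorithmic}
\end{algorithm}

For fixed $k$ and $s$, let $\E_{\mu,\nu}$ denote the expectation over $a\sim\mu$, $b\sim\nu$ and $s'\sim P(\cdot|s,a,b)$, and let $\bar\nu=\frac1T\sum_{t<T}\nu_t$. The next lemma shows that $\bar\mu$ secures the increment $g$, and that $g$ is nearly the best possible increment.

\begin{lem}[Inner Loop]\label{lem:inner}
Let $\eta H\le1/4$, $\iota\ge\log(AB)$ and $\beta=\iota/(\eta T)$. For each $k$ and $s$, conditionally on $V_k$, with probability at least $1-(A+B+1)e^{-\iota}$,
\[
\max_a\E_{a,\bar\nu}\big[y-4\eta y^2\big]-4\beta\ \le\ g\ \le\ \min_b\E_{\bar\mu,b}[y].
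\]
\end{lem}

\begin{thm}[Sample Complexity of Algorithm~\ref{algo:game}]\label{thm:upper}
Let $\gamma,\delta\in(0,1)$ and $\eps\in(0,H]$. Run Algorithm~\ref{algo:game} with
\[
K=\Big\lceil H\log\frac{3H}{\eps}\Big\rceil,\qquad
T=\Big\lceil\frac{288H^3\iota}{\eps^2}\Big\rceil,\qquad
\eta=\frac{\eps}{24H^2},\qquad\beta=\frac{\iota}{\eta T},
\]
where $\iota=\log(3KSAB/\delta)$. With probability at least $1-\delta$, we have $V^\star-\eps\le V_K\le V^{\widehat\mu_K,\star}\le V^\star$ at every state. The number of queries is
\[
KTS(A+B)=\tO\Big(\frac{S(A+B)H^4}{\eps^2}\Big).
\]
\end{thm}

\begin{rem}\label{rem:nash}
A second run, with the players exchanged and reward $1-r$, gives a policy for the min-player. With accuracy $\eps/2$ in each run, the two stationary policies form an $\eps$-Nash equilibrium at every state. For $B=1$, Theorem~\ref{thm:upper} has the same order as Theorem~3 of \citet{li2022note}.
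\end{rem}

\subsection{A Lower Bound for All Algorithms}

Algorithm~\ref{algo:game} discards its samples $K$ times. The next theorem shows that this loses only logarithmic factors when the state and action spaces are large.

\begin{thm}[Lower Bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $A,B\ge4$, $S\ge C$, $H\ge C\log S$ and $0<\eps\le H/C$. Suppose that, for every game with these parameters and a given initial state $s_0$, an algorithm succeeds with probability at least $2/3$ at a fixed one of the following tasks:
\begin{enumerate}
\item[(a)] output a number within $\eps$ of $V^\star(s_0)$;
\item[(b)] output an $\eps$-Nash equilibrium at $s_0$, possibly history dependent.
\end{enumerate}
Then on some such game its expected number of queries is at least
\[
\frac{1}{C\log^4S}\cdot\frac{S(A+B)H^3}{\eps^2}\cdot\min\big\{A,B,H,S^{1/3}\big\}.
\]
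\end{thm}

We describe the idea for $A\ge B$. The $A\times B$ table of a state can store unrelated data in each of $L<B$ columns, and reading one column costs about $AH^3\eps^{-2}$ queries. At a pure equilibrium, however, the state uses only one column. If that column were determined by values that can be computed beforehand, the learner would compute them first and then read one column per state. The choice of columns must therefore be circular.

We achieve this with a search problem, called a \emph{puzzle}, whose answer is certified by an $\gO(1/L)$ fraction of its cells. The certificate also contains its own addresses, yet finding it requires reading a constant fraction of all cells. We store $L$ independent puzzles in the same states, one in each column. Deterministic states form a circuit that reads the certificates, recomputes their addresses, and makes the corresponding columns attractive to the min-player. The true certificates give a solution of \eqref{eq:bellman}, so by uniqueness they give $V^\star$. Thus the value reports the answers of all $L$ puzzles, although the equilibrium uses one column per state. Discounting weakens the signals by a factor $1-\gO(H^{-1}\log S)$ per puzzle, which leaves room for $L\approx H/\log S$ puzzles.

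\begin{rem}
\citet{zhang2020} proved a lower bound of order $SABH^3\eps^{-2}$ for \emph{reward-agnostic} algorithms, which must collect their samples before seeing $r$. Theorem~\ref{thm:lower} has no such restriction. All of our hard games share one reward function and one transition graph, and the learner may know both.
\end{rem}

\subsection{The Minimax Sample Complexity}

\begin{cor}\label{cor:minimax}
Assume the conditions of Theorem~\ref{thm:lower} and $S\ge\min\{A,B,H\}^3$. The minimax expected number of queries needed to find an $\eps$-Nash equilibrium at a given state with probability at least $2/3$ is
\[
\widetilde\Theta\Big(\frac{SH^3}{\eps^2}\,\min\big\{AB,\ (A+B)H\big\}\Big).
\]
If $\min\{A,B\}\ge H$, this order is attained by GameTQ-learning.
\end{cor}

\begin{rem}
Theorem~\ref{thm:lower} improves on $S(A+B)H^3\eps^{-2}$ by a polynomial factor also when $S<\min\{A,B,H\}^3$, but there it does not match the upper bounds. We do not know the exact order for such small state spaces.
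\end{rem}

\section{Conclusion}

We have determined the sample complexity of discounted zero-sum Markov games with a generative oracle, up to logarithms, when the state space is at least polynomially large in $\min\{A,B,H\}$. A learner must pay either for all joint actions or for a fourth power of the horizon. The cost of resampling after every target update, which can be removed in MDPs, is therefore part of the problem itself in games with many actions. The logarithmic factors and the case of few states remain open.

\newpage
\appendix

\section{Proofs of Main Results}

All constants hidden by $\gO(\cdot)$ and $\Omega(\cdot)$ below are universal.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
The algorithm keeps $V_k\in[0,H]^{\gS}$, so $|y|\le H$ and $|\eta y|\le1/4$. Let $\E_t$ be the conditional expectation given the past of inner step $t$. Note that $TQ_T^\pm=\sum_{t<T}\psi^\pm(y_t^\pm)$, and that
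\[
e^{\eta\psi^-(y)}-1=\eta y,\qquad
e^{-\eta\psi^+(y)}-1=-\eta y+\frac{2\eta^2y^2}{1+2\eta y}\le-\eta y+4\eta^2y^2 .
\]
Apply Lemma~\ref{lem:exp} to $\eta\psi^-(y_t^-(b))$ for each $b$, and to $-\eta\psi^+(y_t^+(a))$ for each $a$. Outside an event of probability at most $(A+B)e^{-\iota}$, for all $a$ and $b$,
\begin{equation}\label{eq:conc}
Q_T^-(b)\le\E_{\bar\mu,b}[y]+\beta,\qquad Q_T^+(a)\ge\E_{a,\bar\nu}[y-4\eta y^2]-\beta .
\end{equation}
The first inequality gives the upper bound on $g$.

To compare the two players, we use a potential in the style of \citet{grigoriadis1995}:
\[
\Phi_t=\Big(\sum_ae^{\eta tQ_t^+(a)}\Big)\Big(\sum_be^{-\eta tQ_t^-(b)}\Big).
\]
We have $\Phi_{t+1}=\Phi_tZ_t^+Z_t^-$, where $Z_t^+=\sum_a\mu_t(a)e^{\eta\psi^+(y_t^+(a))}$ and $Z_t^-=\sum_b\nu_t(b)e^{-\eta\psi^-(y_t^-(b))}$. These two variables are positive and conditionally independent, and
\[
\E_tZ_t^++\E_tZ_t^-=\E_{\mu_t,\nu_t}\Big[\frac{1+2\eta y}{1+\eta y}+\frac1{1+\eta y}\Big]=2 .
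\]
Hence $\E_t[Z_t^+Z_t^-]\le1$, and so $\E\Phi_T\le AB$. By Markov's inequality, $\Phi_T\le ABe^{\iota}\le e^{2\iota}$ with probability at least $1-e^{-\iota}$. In that case $\min_bQ_T^-(b)\ge\max_aQ_T^+(a)-2\beta$. Together with \eqref{eq:conc}, this gives the lower bound on $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $A+B+1\le3AB$, the conclusion of Lemma~\ref{lem:inner} holds for all $k$ and $s$ with probability at least $1-\delta$. We work on this event. The upper bound on $g$ says that
\begin{equation}\label{eq:safe}
V_k(s)+g\le\min_bQ_{V_k}(s,\bar\mu,b)\le H,
\end{equation}
so the truncation at $H$ has no effect. We claim that $V_k(s)\le\min_bQ_{V_k}(s,\widehat\mu_k(s),b)$ for all $k$ and $s$. This is true for $k=0$. By \eqref{eq:safe} at updated states, and by induction at the others, $V_{k+1}(s)\le\min_bQ_{V_k}(s,\widehat\mu_{k+1}(s),b)$. As $V_k\le V_{k+1}$, the claim follows. Therefore $V_K\le V^{\widehat\mu_K,\star}\le V^\star$.

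To measure progress, let $\varphi(v)=v-4\eta v^2$ and $e_k=\max_s\{V^\star(s)-\varphi(V_k(s))\}$. On $[0,H]$ we have $0\le\varphi(v)\le v$ and $0\le\varphi'(v)\le1$. In particular $e_k\le H$. Fix $s$ and put $v=V_k(s)$.

If $g>1$, then $V_{k+1}(s)=v+1\le H$. Using $(1-\gamma)e_k\le1$,
\[
\varphi(v+1)=\varphi(v)+1-4\eta(2v+1)\ge V^\star(s)-\gamma e_k-8\eta H .
\]

If $g\le1$, then $V_{k+1}(s)=v+\max\{g,0\}$. Write $\E$ for $\E_{\mu^\star(s),\bar\nu}$. The lower bound on $g$ gives
\[
\varphi(V_{k+1}(s))\ge\varphi(v)+\varphi'(v)g-4\eta
\ge\varphi(v)+\varphi'(v)\E[y]-4\eta\E[y^2]-4\beta-4\eta
=\E[\varphi(v+y)]-4\beta-4\eta .
\]
Here $v+y=(1-\gamma)Hr+\gamma V_k(s')$, so $(v+y)^2\le H+\gamma V_k(s')^2$ by convexity. Thus
\[
\E[\varphi(v+y)]\ge\E[r+\gamma\varphi(V_k(s'))]-4\eta H
\ge Q_{V^\star}(s,\mu^\star(s),\bar\nu)-\gamma e_k-4\eta H
\ge V^\star(s)-\gamma e_k-4\eta H .
\]

The two cases yield $e_{k+1}\le\gamma e_k+8\eta H+4\beta$. Our parameters satisfy $\beta\le\eps/(12H)$, so at every state
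\[
V^\star-V_K\le e_K\le\gamma^KH+8\eta H^2+4\beta H\le\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By exchanging the players, we may assume $A\ge B$. We build games with rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ replaces every value $V$ by $(H+V)/2$, so it suffices to prove the lower bound for these games with accuracy $2\eps$.

We first define a puzzle and show that it is hard to solve by exact queries. We then build a game from $L$ puzzles and compute its value. The last step simulates the generative oracle by exact queries.

\subsubsection{The puzzle}

Let $L\ge2$ be even. Let $m\ge2$ be the smallest power of two with $m\ge8L\log_2m$, so that $m=\gO(L\log L)$. Identify $\F_2^{L\log_2m}$ with $[m]^L$, and fix a linear map $G:\F_2^m\to[m]^L$ as in Lemma~\ref{lem:code}.

The set of \emph{cells} is $\gC=[L]\times[2m]$, and the cells $(i,\cdot)$ form \emph{block} $i$. The first $m$ cells of a block are its \emph{flags}, and the other $m$ are its \emph{memory}. A random puzzle $x\in\{0,1\}^{\gC}$ is drawn as follows, with fresh randomness at each step.
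\begin{enumerate}
\item Draw a \emph{winner} $i^\star\in[L]$ and \emph{pointers} $p=(p_1,\dots,p_L)\in[m]^L$ uniformly and independently.
\item In each block $i\ne i^\star$, flag $p_i$ equals $1$, the other flags equal $0$, and the memory is uniform on $\F_2^m$.
\item In block $i^\star$, all flags equal $0$, and the memory is uniform on $G^{-1}(p)$.
\end{enumerate}
The \emph{answer} is $\ind\{i^\star\le L/2\}$. The \emph{certificate} $I\subset\gC$ consists of block $i^\star$ and the flags $(i,p_i)$, $i\in[L]$. Each cell lies in $I$ with probability at most $1/L+1/m\le2/L$. The winner's memory plays the role of the cheat sheet of \citet{aaronson2016}, and it is concealed by the coset coding of \citet{ozarow1984}.

Given an integer $N\ge1$, we also give each cell $c$ its own $N$ \emph{slots}. One of them, chosen uniformly and independently of everything else, holds the bit $x_c$. The others are blank. A \emph{slot query} reveals the content of one slot. Put $\alpha=10^{-4}$.

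\begin{lem}[Hardness of the Puzzles]\label{lem:puzzle}
Draw $L$ independent puzzles, which have $M=2L^2mN$ slots in total. An algorithm that makes at most $\alpha M/2$ slot queries in expectation outputs the XOR of the $L$ answers with probability at most $0.6$.
\end{lem}

\begin{proof}
Some puzzle receives at most $\alpha LmN$ queries in expectation. By drawing the other puzzles internally, we obtain an algorithm for the answer of a single puzzle with this expected cost and the same success probability. We may assume that it never repeats a query.

Say that a cell is \emph{read} when its nonblank slot is queried. If an unread cell has received fewer than $N/2$ queries, the next query to it finds the nonblank slot with conditional probability at most $2/N$. The number of cells that receive at least $N/2$ queries is at most $2/N$ times the number of queries. So at most $4\alpha Lm$ cells are read in expectation. By drawing the slot positions internally, we get an algorithm that accesses $x$ only by reading cells. Stop it, with an arbitrary output, before it exceeds $n_1=80\alpha Lm$ reads. By Markov's inequality this lowers the success probability by at most $0.05$. By fixing the internal randomness, we may assume that the stopped algorithm is deterministic.

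Let $\Prob_i$ be the law of its transcript given $i^\star=i$. Let $\Prob_0$ be the law when there is no winner, that is, when all $L$ blocks are drawn as in step~2. Let $E_i$ be the set of transcripts that read at most $m/4$ cells of block $i$ and see no flag equal to $1$ in that block. We claim that every transcript in $E_i$ is at least as likely under $\Prob_i$ as under $\Prob_0$. Condition on $p$ and on the other blocks, whose joint law is the same in both cases. By Lemma~\ref{lem:code}, the memory bits that the transcript shows in block $i$ have the same probability in both cases. The zero flags that it shows in block $i$ have probability one under $\Prob_i$. This proves the claim, and hence $\TV(\Prob_0,\Prob_i)\le\Prob_0(E_i^c)$.

At most $4n_1/m$ blocks are read more than $m/4$ times. Under $\Prob_0$, each of the first $\lfloor m/4\rfloor$ reads in a block finds its nonzero flag with conditional probability at most $4/(3m)$. Therefore
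\[
\frac1L\sum_{i=1}^L\TV(\Prob_0,\Prob_i)\le\frac1L\Big(\frac{4n_1}{m}+\frac{4n_1}{3m}\Big)\le480\alpha .
\]
Any fixed output is the correct answer for exactly half of the indices $i$. So the original success probability is at most $0.5+480\alpha+0.05<0.6$.
\end{proof}

Let $x^1,\dots,x^L$ be the puzzles and $I_1,\dots,I_L$ their certificates. Let $R$ be the smallest positive integer with $2Lm\cdot2^{R+1}/(R+1)!\le0.05$, so that $R=\gO(\log L)$. Call the puzzles \emph{regular} if no cell belongs to more than $R$ of the sets $I_j$. A fixed cell violates this with probability at most $\binom{L}{R+1}(2/L)^{R+1}\le2^{R+1}/(R+1)!$. Hence
\begin{equation}\label{eq:regular}
\Prob(\text{the puzzles are regular})\ge0.95 .
\end{equation}

\subsubsection{The game}

\paragraph{Parameters.}
Let $D=\lceil C_1\log S\rceil$, and let $L$ be the largest even integer with
\begin{equation}\label{eq:L}
L\le\min\Big\{B-2,\ \frac{H}{60D},\ \frac1{C_2}\Big(\frac{S}{\log^2S}\Big)^{1/3}\Big\}.
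\end{equation}
The universal constants $C_1,C_2\ge1$ are chosen below. Once they are fixed, a large enough $C$ ensures $L\ge2$ and $\eps\le H/1080$. Let $W=2^d$ be the largest power of two with $16LmRW\le S$, and put $N=AW$. Since $LmR=\gO(L^2\log^2L)$, we have $W\ge2$ when $C_2$ is large. We index the $N$ slots of a cell by pairs $(w,a)\in[W]\times[A]$. Set
\[
q=\frac DH,\qquad\rho=\gamma(1-q),\qquad\kappa=\frac{60\eps D}{H},\qquad
\lambda_j=20\eps-10(j-1)\kappa\quad(j\in[L+1]).
\]
We have $\rho\gamma^D\ge1-3D/H$. Together with \eqref{eq:L}, this gives
\begin{equation}\label{eq:levels}
\rho\gamma^D\ge\tfrac12,\qquad10\eps\le\lambda_j\le20\eps,\qquad\rho\gamma^D\lambda_j\ge\lambda_j-\kappa .
\end{equation}

\paragraph{Building blocks.}
For $|v|\le H$, the \emph{constant} $v$ is an absorbing state with reward $v/H$, whose value is $v$. All other states have reward zero. At a \emph{max state} the transition depends only on the max-player's action, and at a \emph{min state} only on the min-player's action. Surplus actions duplicate the last listed one. We use two kinds of transitions.
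\begin{itemize}
\item A \emph{plain edge} to $s'$ moves to $s'$ surely. Its $Q_V$-value is $\gamma V(s')$.
\item A \emph{leaky edge} to $s'$ with \emph{offset} $\theta$, where $|\theta|\le\gamma D$, moves to $s'$ with probability $1-q$, and to the constants $\pm H$ with probabilities $\frac q2\big(1\pm\frac{\theta}{\gamma D}\big)$. Its $Q_V$-value is $\theta+\rho V(s')$.
\end{itemize}
Our offsets have absolute value at most $9\kappa\le D/2\le\gamma D$.

Boolean circuits are simulated with two rails, as in \citet{goldschlager1977}. A \emph{wire} $g$ is a pair of states $(g[1],g[0])$. Given $V$, it \emph{carries the bit $\sigma$ at level $\lambda>0$} if
\[
V(g[\sigma])\ge\lambda\qquad\text{and}\qquad V(g[1-\sigma])\le-\lambda .
\]
A wire need not carry any bit. Constant wires are made of the constants $\pm H$, and negation exchanges the two states. For $g=g_1\wedge g_2$, the state $g[1]$ is a min state with plain edges to $g_1[1],g_2[1]$, and $g[0]$ is a max state with plain edges to $g_1[0],g_2[0]$. The OR gate is defined by De Morgan's law. If \eqref{eq:bellman} holds at the two states of a gate, the following rules are immediate.
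\begin{itemize}
\item[(G1)] If both inputs carry bits at level $\lambda$, the output carries the correct bit at level $\gamma\lambda$.
\item[(G2)] If one input of an AND gate carries $0$ at level $\lambda$, the output carries $0$ at level $\gamma\lambda$, whatever the values on the other input.
\end{itemize}

\paragraph{Registers.}
There is a \emph{register} $e=(c,t,\sigma)$ for every cell $c\in\gC$, copy $t\in[R]$ and bit $\sigma\in\{0,1\}$. It is a complete binary tree of depth $d$. The internal nodes are max states with plain edges to their children, and the root is called $\head_e$. The $W$ leaves are the \emph{table states} of $e$.

At table state $w\in[W]$, the joint action $(a,j)\in[A]\times[L+1]$ follows a leaky edge to a state $\ret_{e,j}$, defined below. Its offset is
\begin{equation}\label{eq:offset}
\theta_e(w,a,j)=\begin{cases}
+2\kappa&\text{if $j\le L$ and slot $(w,a)$ of cell $c$ in puzzle $j$ holds the bit $\sigma$},\\
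-2\kappa&\text{otherwise}.
\end{cases}
\end{equation}
Further columns duplicate column $L+1$. \emph{These offsets are the only part of the game that depends on the puzzles.} Let $u_{c,t}$ be the wire with $u_{c,t}[\sigma]=\head_{(c,t,\sigma)}$.

\paragraph{The circuit.}
The circuit has stages $j=1,\dots,L$. Stage $j$ outputs a wire $o^j$ and wires $z^j_{c,t}$ for $c\in\gC$, $t\in[R]$. The wire $z^j_{c,t}$ is meant to say that $c$ lies in at least $t$ of $I_1,\dots,I_j$. We use the constant wires $o^0=0$, $z^0_{c,t}=0$ for $t\ge1$, and $z^j_{c,0}=1$ for $j\ge0$. Stage $j$ computes
\begin{align*}
\xi_c&=\textstyle\bigvee_{t\in[R]}\big(z^{j-1}_{c,t-1}\wedge\neg z^{j-1}_{c,t}\wedge u_{c,t}\big)&&c\in\gC,\\
\win_i&=\textstyle\bigwedge_{v\in[m]}\neg\xi_{(i,v)}&&i\in[L],\\
\mathsf{mem}_v&=\textstyle\bigvee_{i\in[L]}\big(\win_i\wedge\xi_{(i,m+v)}\big)&&v\in[m],\\
\used_{(i,v)}&=\win_i\vee\ind\{G(\mathsf{mem})_i=v\},\qquad\used_{(i,m+v)}=\win_i&&i\in[L],\ v\in[m],\\
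z^j_{c,t}&=z^{j-1}_{c,t}\vee\big(z^{j-1}_{c,t-1}\wedge\used_c\big)&&c\in\gC,\ t\in[R],\\
o^j&=o^{j-1}\oplus\textstyle\bigvee_{i\le L/2}\win_i .
\end{align*}
We use balanced trees of binary gates. Each of the $L\log_2m$ bits of $G(\mathsf{mem})$ is an XOR of at most $m$ bits and is computed once per stage. A stage thus has $\gO(Lm(R+\log m))=\gO(L^2\log^2L)$ gates and depth $\gO(\log L)$. Since $L\le S$ and $W\le S$, we can choose $C_1$ so that this depth and $d+2$ are both at most $D$.

\paragraph{Return states.}
For $e=(c,t,\sigma)$ and $j\in[L+1]$, the state $\ret_{e,j}$ is a max state with the following actions, of which there are at most $L+2\le A$:
\begin{enumerate}
\item[(i)] a plain edge to a new min state, which has plain edges to $\head_e$ and to the constant $\lambda_j$;
\item[(ii)] a plain edge to the constant $-\gamma\lambda_j$;
\item[(iii)] for each $1\le k<j$, a leaky edge to $z^k_{c,t}[1]$ with offset $9\kappa$;
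\item[(iv)] if $j\le L$, a leaky edge to $z^j_{c,t}[0]$ with offset $-\kappa$.
\end{enumerate}
Actions (i) and (ii) together are worth $\gamma^2$ times the projection of $V(\head_e)$ onto $[-\lambda_j,\lambda_j]$. Actions (iii) and (iv) punish the min-player for choosing too late or too early a column.

\paragraph{The initial state.}
The state $s_0$ is a max state. Its first action is a plain edge to $o^L[1]$, and all other actions lead to the constant $0$.

The $4LmR$ registers use at most $8LmRW\le S/2$ states. All other parts use $\gO(L^3\log^2L)$ states, which is at most $S/2$ when $C_2$ is large. We add isolated absorbing states to reach exactly $S$.

\subsubsection{The value of the game}

\begin{lem}[The Value Solves All Puzzles]\label{lem:value}
If the puzzles are regular, then under $V^\star$ the wire $o^L$ carries the XOR of the $L$ answers at level $10\eps$.
\end{lem}

\begin{proof}
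We write down a vector $V$ and verify that it solves \eqref{eq:bellman}.

\emph{Step 1: the candidate.} Let $\tau(c,t)$ be the $t$-th smallest $j$ with $c\in I_j$, and let $\tau(c,t)=L+1$ if there is no such $j$. For a register $e=(c,t,\sigma)$, abbreviate $\tau=\tau(c,t)$. Let $\chi_e=1$ if $\tau\le L$ and $x^\tau_c=\sigma$, and let $\chi_e=-1$ otherwise. By \eqref{eq:offset},
\begin{equation}\label{eq:maxoffset}
\max_{w,a}\theta_e(w,a,\tau)=2\kappa\chi_e .
\end{equation}
Give the constants their values, and set
\begin{equation}\label{eq:head}
V(\head_e)=\chi_e\,\gamma^d\big(2\kappa+\rho\gamma^2\lambda_\tau\big).
\end{equation}
Define $V$ on the remaining states by \eqref{eq:bellman}, in the following order: the circuit, the min states in (i), the return states, the table states, the internal tree nodes below the heads, and $s_0$. This is well defined, because the transition graph is acyclic after deleting the edges that leave heads and constants. It remains to check \eqref{eq:bellman} at the heads.

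By \eqref{eq:levels} and $d+2\le D$,
\begin{equation}\label{eq:headlevel}
\chi_eV(\head_e)\ge\kappa+(\lambda_\tau-\kappa)=\lambda_\tau .
\end{equation}
In particular, if $\tau(c,t)=j\le L$, then $u_{c,t}$ carries $x^j_c$ at level $\lambda_j$.

\emph{Step 2: the circuit.} We show by induction on $j\in[L]$ that, at level $\gamma^D\lambda_j$, each wire $z^j_{c,t}$ carries $\ind\{\tau(c,t)\le j\}$ and $o^j$ carries the XOR of the first $j$ answers. The wires $z^{j-1}_{c,t}$ and $o^{j-1}$ carry the correct bits at level $\lambda_j$: either they are constant, or we use the induction hypothesis and $\gamma^D\lambda_{j-1}\ge\lambda_{j-1}-\kappa\ge\lambda_j$. A stage has depth at most $D$, so it is enough to derive its outputs by the rules (G1) and (G2).

Let $c\in I_j$. By regularity, $\tau(c,t)=j$ for some $t\in[R]$. The $t$-th term of $\xi_c$ then carries $x_c^j$. Every other term carries $0$ by (G2): for $t'<t$ the wire $\neg z^{j-1}_{c,t'}$ carries $0$, and for $t'>t$ the wire $z^{j-1}_{c,t'-1}$ does. Hence $\xi_c$ carries $x^j_c$. We make no claim about $\xi_c$ for $c\notin I_j$.

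Let $i^\star$ and $p$ be the winner and the pointers of puzzle $j$. All flags of block $i^\star$ lie in $I_j$ and equal $0$, so $\win_{i^\star}$ carries $1$. For $i\ne i^\star$, the flag $(i,p_i)$ lies in $I_j$ and equals $1$, so $\win_i$ carries $0$ by (G2). The memory of block $i^\star$ lies in $I_j$, so (G2) and (G1) show that the wires $\mathsf{mem}_v$ carry this memory. From here on every gate has inputs that carry bits. Thus $G(\mathsf{mem})$ carries $p$, the wire $\used_c$ carries $\ind\{c\in I_j\}$ for \emph{every} $c\in\gC$, and $z^j_{c,t}$ and $o^j$ are correct.

\emph{Step 3: the return states.} Fix $e=(c,t,\sigma)$ and write $z^k=z^k_{c,t}$. By Step~2 and \eqref{eq:levels}, for $k\in[L]$,
\begin{align}
\rho V(z^k[1])&\le-\lambda_k+\kappa,&\rho V(z^k[0])&\ge\lambda_k-\kappa&&\text{if }k<\tau,\label{eq:before}\\
\rho V(z^k[1])&\ge\lambda_k-\kappa,&\rho V(z^k[0])&\le-\lambda_k+\kappa&&\text{if }k=\tau.\label{eq:at}
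\end{align}
Recall that $\lambda_k\ge\lambda_\tau+10\kappa$ for $k<\tau$. There are three cases.
\begin{itemize}
\item Let $j=\tau$. By \eqref{eq:before}, each action (iii) is worth at most $-\lambda_k+10\kappa\le-\lambda_\tau$. By \eqref{eq:at}, action (iv), if present, is worth at most $-\lambda_\tau$. So these actions are no better than (ii). By \eqref{eq:headlevel}, $V(\ret_{e,\tau})=\chi_e\gamma^2\lambda_\tau$.
\item Let $j>\tau$. By \eqref{eq:at}, action (iii) with $k=\tau$ is worth at least $\lambda_\tau+8\kappa$.
\item Let $j<\tau$. By \eqref{eq:before}, action (iv) is worth at least $\lambda_j-2\kappa\ge\lambda_\tau+8\kappa$.
\end{itemize}
Thus $V(\ret_{e,j})\ge V(\ret_{e,\tau})+8\kappa$ for all $j\ne\tau$.

\emph{Step 4: the heads.} The matrix game at table state $w$ has entries $\theta_e(w,a,j)+\rho V(\ret_{e,j})$. Offsets differ by at most $4\kappa$, and $\rho\ge1/2$. By Step~3, column $\tau$ is therefore entrywise no larger than any other column, and the value of the matrix game is the largest entry of column $\tau$. The right side of \eqref{eq:bellman} at $\head_e$ is $\gamma^d$ times the largest value of a table state of $e$. By \eqref{eq:maxoffset}, it equals
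\[
\gamma^d\big(2\kappa\chi_e+\rho\chi_e\gamma^2\lambda_\tau\big),
\]
which agrees with \eqref{eq:head}.

Hence $V$ solves \eqref{eq:bellman}, and $V=V^\star$ by uniqueness. The lemma follows from Step~2, since $\gamma^D\lambda_L\ge\lambda_{L+1}\ge10\eps$.
\end{proof}

\subsubsection{From the generative oracle to slot queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the $L$ puzzles and run the given algorithm on the resulting game. Suppose that it makes at most $n$ oracle queries in expectation on every game.

\emph{The output reveals the XOR.} Let the puzzles be regular. By Lemma~\ref{lem:value} and $\gamma\ge1/2$, the $Q_{V^\star}$-value of the first action at $s_0$ is at least $5\eps$ if the XOR is $1$, and at most $-5\eps$ if it is $0$. The other actions have value $0$. So $V^\star(s_0)\ge5\eps$ in the first case and $V^\star(s_0)=0$ in the second, and an estimate with error $2\eps$ tells them apart.

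For task (b), a $2\eps$-Nash equilibrium $(\mu,\nu)$ satisfies $V^{\mu,\nu^\star}(s_0)\ge V^\star(s_0)-2\eps$. Against $\nu^\star$, a suboptimal first move loses at least $5\eps$, so $\mu$ makes such a move with probability at most $2/5$. Thus the XOR is $1$ exactly when $\mu$ starts with the first action with probability above $1/2$.

By \eqref{eq:regular}, for either task we recover the XOR with probability at least $0.95\cdot2/3>0.6$.

\emph{The oracle can be simulated.} Only triples $(s,a,j)$ with a table state $s$ and $j\le L$ have unknown transitions. By \eqref{eq:offset}, each such triple is governed by a single slot, and each slot governs $2R$ triples, one for each $(t,\sigma)$. If the slot is blank, all $2R$ offsets are $-2\kappa$. If it holds a bit, exactly $R$ of them are $+2\kappa$. Put $\omega=2\kappa/(\gamma D)\le240\eps/H\le1/2$. The Kullback--Leibler divergence between two leaky edges with the same endpoint and offsets $\pm2\kappa$ is
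\[
q\,\omega\log\frac{1+\omega}{1-\omega}\le4q\omega^2 .
\]

Let $n_0=\lfloor\alpha^2/(128Rq\omega^2)\rfloor$, which may be zero. The \emph{batch} of a slot consists of the first $n_0$ samples of each of its $2R$ triples. Its law is $\Pi_\varnothing$, $\Pi_0$ or $\Pi_1$, according to whether the slot is blank, holds $0$ or holds $1$. By Pinsker's inequality,
\[
\TV(\Pi_\sigma,\Pi_\varnothing)\le\sqrt{2Rn_0q\omega^2}\le\alpha/8,\qquad\sigma\in\{0,1\}.
\]
By Lemma~\ref{lem:common}, we can draw a batch with exactly the right law by querying the slot with probability $\alpha/4$, and by sampling from a fixed distribution otherwise. Do this independently for every slot, and answer the oracle queries from the batches. When a triple is requested for the $(n_0+1)$-st time, query its slot, and draw all its later samples from the now known transition law.

For every realization of the puzzles, this simulation has the same law as the true oracle. Its expected number of slot queries is at most $\alpha M/4+n/(n_0+1)$. By Lemma~\ref{lem:puzzle}, this quantity must exceed $\alpha M/2$. Therefore
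\[
n>\frac{\alpha M(n_0+1)}{4}\ge\frac{\alpha^3M}{512Rq\omega^2}.
\]

\emph{The final count.} The choice of $W$ gives $W>S/(32LmR)$, so $M=2L^2mAW\ge SAL/(16R)$. Also $q\omega^2\le240^2D\eps^2/H^3$, and $R,D=\gO(\log S)$. Hence
\[
n=\Omega\Big(\frac{SAL\,H^3}{R^2D\,\eps^2}\Big)=\Omega\Big(\frac{SAL\,H^3}{\eps^2\log^3S}\Big).
\]
By \eqref{eq:L} and $B\ge4$, we have $L=\Omega(\min\{B,H,S^{1/3}\}/\log S)$. Since $A\ge(A+B)/2$, the theorem follows after enlarging $C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
We have $(A+B)\min\{A,B\}\ge AB$, so the lower bound follows from Theorem~\ref{thm:lower}. The upper bound $\tO(S(A+B)H^4\eps^{-2})$ is Theorem~\ref{thm:upper} with Remark~\ref{rem:nash}.

For the other upper bound we use the main theorem of \citet{yan2024}. Suppose that transitions are observed at i.i.d.\ triples drawn from a distribution $d_{\mathsf b}$. For any initial distribution and any $\eps\in(0,H]$, their algorithm finds an $\eps$-Nash equilibrium with high probability from $\tO(C^\star S(A+B)H^3\eps^{-2})$ samples. Here $C^\star$ is the supremum of
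\[
\frac{\min\{d(s,a,b),\ 1/(S(A+B))\}}{d_{\mathsf b}(s,a,b)}
\]
over all triples and all normalized occupancy measures $d$ in which at most one player deviates from $(\mu^\star,\nu^\star)$. With a generative oracle we can take $d_{\mathsf b}$ uniform. Then $C^\star\le AB/(A+B)$, and $\tO(SABH^3\eps^{-2})$ queries suffice.
\end{proof}

\section{Technical Lemmas}

The following three facts are standard. We include their short proofs.

\begin{lem}[Exponential Inequality]\label{lem:exp}
Let $X_0,\dots,X_{T-1}$ be a bounded adapted sequence, and let $\E_t$ be the conditional expectation given the past of $X_t$. With probability at least $1-e^{-\iota}$,
\[
\sum_{t<T}X_t\le\sum_{t<T}\big(\E_te^{X_t}-1\big)+\iota .
\]
\end{lem}

\begin{proof}
The product $\prod_te^{X_t}/\E_te^{X_t}$ has mean one. Apply Markov's inequality, take logarithms, and use $\log x\le x-1$.
\end{proof}

\begin{lem}[Coset Coding]\label{lem:code}
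If $m\ge8k$, there is a surjective linear map $G:\F_2^m\to\F_2^k$ with the following property. For every $p\in\F_2^k$, any set of at most $m/4$ coordinates of a uniform element of $G^{-1}(p)$ consists of independent uniform bits.
\end{lem}

\begin{proof}
Take a uniformly random $k\times m$ matrix. By Hoeffding's inequality, a fixed nontrivial combination of its rows has Hamming weight at most $m/4$ with probability at most $e^{-m/8}$. Since $2^ke^{-m/8}<1$, there is a matrix $G$ for which all such combinations have weight above $m/4$. The rows of $G$, together with any set of at most $m/4$ coordinate functionals, are then linearly independent. For uniform $y\in\F_2^m$, the vector $Gy$ and those coordinates of $y$ are thus jointly uniform. Conditioning on $Gy=p$ finishes the proof.
\end{proof}

\begin{lem}[Common Part]\label{lem:common}
Let $\Pi_\varnothing,\Pi_0,\Pi_1$ be distributions on a finite set, and let $\zeta\in(0,1)$. If $\TV(\Pi_\sigma,\Pi_\varnothing)\le\zeta/2$ for $\sigma\in\{0,1\}$, then there are distributions $\bar\Pi$ and $\Pi'_\sigma$ such that
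\[
\Pi_\sigma=(1-\zeta)\bar\Pi+\zeta\,\Pi'_\sigma\qquad\text{for all }\sigma\in\{\varnothing,0,1\}.
\]
\end{lem}

\begin{proof}
The pointwise minimum of the three mass functions is at least $\Pi_\varnothing-(\Pi_\varnothing-\Pi_0)_+-(\Pi_\varnothing-\Pi_1)_+$, so its total mass is at least $1-\zeta$. Let $\bar\Pi$ be its normalization. Then $(1-\zeta)\bar\Pi\le\Pi_\sigma$ for each $\sigma$, and we take $\Pi'_\sigma=(\Pi_\sigma-(1-\zeta)\bar\Pi)/\zeta$.
\end{proof}

\end{document}
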